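# Single-timescale Actor-critic with a Linear Critic Keeps Its Worst-case Rate down to Mixing Exponent 11/4, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen & Zhao (2025) bound the mean squared actor and critic errors of discounted single-timescale actor-critic by $\tilde O(T^{-1/2})+O(\epsilon_{\rm app})$, where $\epsilon_{\rm app}$ is the critic's approximation error. They assume that every fixed policy mixes geometrically, uniformly in the starting state. We determine how far this can be relaxed. Suppose that every fixed policy mixes at rate $t^{-\kappa}$, with an integrable state-dependent prefactor. Consider smooth policies with bounded score, a well-conditioned linear critic, and step sizes of order $T^{-1/2}$ in a small enough ratio. Then the bound holds uniformly over such problems if and only if $\kappa\ge 11/4$. We find the worst-case error, up to logarithms, for every $\kappa>0$ and every approximation level between $e^{-T^{1/4}}$ and $1$. The lower bound uses an MDP, depending on $T$, that mixes under every fixed policy but detects a policy that is being learned and then traps the critic. For an exactly realizable critic, $\kappa>2$ already suffices.

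## 1. Introduction

Single-timescale actor-critic updates a policy and a value estimate at every sample, with proportional step sizes. Chen & Zhao (2025) analyze it in continuous state-action spaces with Markovian sampling. Their actor follows a chain with restarts, which mixes automatically. Their critic follows an uninterrupted trajectory, which they assume to be uniformly ergodic under each fixed policy.

Uniform ergodicity is restrictive on an unbounded space. It fails even for the Ornstein–Uhlenbeck process that they offer in its support, because distant starting points are forgotten late. It is therefore natural to ask how much mixing their theorem needs. For policy evaluation, polynomial mixing has been studied under the summability condition $\kappa>1$ (Sridhar & Johansen, 2025). We show that actor-critic needs considerably more.

*Table 1.* Mean squared error when $\epsilon_{\rm app}\le\epsilon$ and the step sizes have order $T^{-1/2}$. Our rows give the worst case in the sense of Corollary 5.3, for $e^{-T^{1/4}}\le\epsilon\le1$.

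| Reference | Mixing under a fixed policy | Error |
|---|---|---|
| Chen & Zhao (2025) | uniform, geometric | $O(T^{-1/2}\log^2T+\epsilon)$ |
| This paper | $\kappa>11/4$ | $\Theta(T^{-1/2}+\epsilon^2)$ |
| This paper | $2<\kappa\le11/4$ | $\tilde\Theta(T^{(3-2\kappa)/5}+\epsilon^2)$ |
| This paper | $3/2<\kappa\le2$ | $\tilde\Theta(\min\{1,T^{(3-2\kappa)/5}+T^{(2-\kappa)/3}\epsilon^{2(\kappa+1)/3}\})$ |
| This paper | $0<\kappa\le3/2$ | $\tilde\Theta(1)$ |

Under the assumptions of Section 4, our contributions are as follows.

1. We construct MDPs on which both errors violate the $\tilde O(T^{-1/2})+O(\epsilon_{\rm app})$ bound whenever $\kappa<11/4$. No fixed step-size ratio and no step size $T^{-\zeta}$, $0<\zeta<1$, avoids this. The exponent comes from the coupling of the two updates: a long excursion moves the critic, which accelerates the actor and makes the policy change easier to detect.
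2. We prove a matching upper bound for a small step-size ratio. It uses no drift function common to all policies.
3. We show that the rate is discontinuous at exact realizability. For $2<\kappa<11/4$ the error is $O(T^{-1/2})$ if $\epsilon_{\rm app}=0$. It can be polynomially larger when $\epsilon_{\rm app}\le e^{-T^{1/4}}$.

The lower bounds concern this algorithm and are not information-theoretic. The hard instances depend on $T$, but the constants in their assumptions do not.

### 1.1. Related Work

**Actor-critic methods.** Konda & Tsitsiklis (2003) prove asymptotic convergence of two-timescale methods on general spaces, under a drift condition shared by all policies. Finite-time single-timescale analyses include Chen et al. (2021), Olshevsky & Gharesifard (2023), and Chen & Zhao (2025), which is the closest work. We use their way of combining the actor and critic inequalities. Recent papers add momentum (Kumar et al., 2026; Dong et al., 2026) or weaken exploration assumptions in finite MDPs (Hamza & Chen, 2026). We know of no earlier sharp rate for actor-critic under polynomial ergodicity.

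**Markovian noise.** Sridhar & Johansen (2025) treat polynomial mixing with a fixed policy. Haque & Maguluri (2024) allow unbounded Markovian noise, and Li et al. (2026) allow iterate-dependent kernels with a logarithmic look-back window. Our use of the Poisson equation is classical (Benveniste et al., 1990; Karimi et al., 2019). The square-root growth of summed scores is also known (Yuan et al., 2022).

**Adaptive MCMC.** Adaptation can destroy the ergodicity of individually ergodic kernels (Roberts & Rosenthal, 2007; Łatuszyński et al., 2013). Subgeometric analyses usually exclude this by a simultaneous drift condition (Atchadé & Fort, 2010; Brown & Rosenthal, 2024). We quantify the damage when the adaptation is the actor-critic recursion itself.

**Notation.** Norms are Euclidean or operator norms, $\mu(f)=\int f\,d\mu$, and $d_{TV}\in[0,1]$ is total variation distance. We write $p=\kappa+1$ and $\ell=\log T$. Tildes hide powers of $\ell$.

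## 2. Preliminaries

**Markov decision process.** The state and action spaces are standard Borel. The transition kernel is $P$, the reward satisfies $|r|\le\bar r$, the discount is $\gamma\in(0,1)$, and the initial law is $\eta$. The policy $\pi_\theta(\cdot|s)$ has a positive density with respect to a fixed measure, and $\theta$ ranges over a Euclidean space. It induces a state kernel $P_\theta$ with stationary law $\mu_\theta$, and a value function $V_\theta$. The objective is $J(\theta)=\eta(V_\theta)$.

**Policy gradient theorem.** With $\nu_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\eta P_\theta^t$, we have (Sutton et al., 1999)

$$(1-\gamma)\nabla J(\theta)=\mathbb E_{\nu_\theta\otimes\pi_\theta\otimes P}\big[(r(s,a)+\gamma V_\theta(s'))\nabla\log\pi_\theta(a|s)\big].\tag{1}$$

## 3. Actor-Critic Methods

The critic is $\phi(s)^\top\omega$, where $\|\phi\|\le1$. For a transition $O=(s,a,s')$, let
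$$\delta(O,\omega)=r(s,a)+\gamma\phi(s')^\top\omega-\phi(s)^\top\omega.$$

**Algorithm 1.** Start from $\theta_0$, from $\omega_0$ with $\|\omega_0\|\le\bar\omega$, and from $s_0,\hat s_0\sim\eta$. For $t=0,1,\dots$:

1. Sample $O_t=(s_t,a_t,s_{t+1})$ and $\hat O_t=(\hat s_t,\hat a_t,\hat s_t')$ using $\pi_{\theta_t}$ and $P$.
2. With probability $\gamma$ set $\hat s_{t+1}=\hat s'_t$. Otherwise draw $\hat s_{t+1}\sim\eta$.
3. Set $\omega_{t+1}={\rm proj}_{\bar\omega}(\omega_t+\beta\,\delta(O_t,\omega_t)\phi(s_t))$.
4. Set $\theta_{t+1}=\theta_t+\alpha\,\delta(\hat O_t,\omega_t)\nabla\log\pi_{\theta_t}(\hat a_t|\hat s_t)$.

The pseudocode of Chen & Zhao (2025) puts $\hat s_{t+1}$ in the actor's TD error, while their analysis (their Eq. (20)) uses the true successor $\hat s_t'$. We follow the analysis. Our lower bound holds for both versions.

We call $(\hat s_t)$ the restart chain. Under a fixed policy its stationary law is $\nu_\theta$, and from any state it is within $\gamma^t$ of this law after $t$ steps (Chen & Zhao, 2025, Propositions 3.1–3.2).

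## 4. Assumptions

Under $\mu_\theta\otimes\pi_\theta\otimes P$, let $A_\theta=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$ and $b_\theta=\mathbb E[r(s,a)\phi(s)]$.

**Assumption 4.1.** There is $\lambda>0$ with $u^\top A_\theta u\ge\lambda\|u\|^2$ for all $u$ and $\theta$.

The TD target $\omega^*(\theta)=A_\theta^{-1}b_\theta$ then has norm at most $\bar r/\lambda$. We take the projection radius $\bar\omega=2\bar r/\lambda$.

**Assumption 4.2** (Polynomial ergodicity). There is a measurable $m:\mathcal S\to[1,\infty)$ such that, for all $s,t,\theta$,
$$d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le m(s)(1+t)^{-\kappa},\qquad \eta(m)\le M,\qquad\mu_\theta(m)\le M.$$

Uniform ergodicity implies this for every $\kappa$. Another example is the controlled Ornstein–Uhlenbeck chain $s'=\rho s+a+\xi$, with $|\rho|<1$, bounded actions, Gaussian $\xi$ and an integrable initial state. Harris' theorem gives the assumption there with $m(s)=C_\kappa(1+|s|)$.

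**Assumption 4.3** (Smooth policy). The map $\theta\mapsto\log\pi_\theta(a|s)$ is $C^2$, with $\|\nabla\log\pi_\theta\|\le B$ and $\|\nabla^2\log\pi_\theta\|\le L$.

This is the $C^2$ form of Assumption 4.3(a,b) of Chen & Zhao (2025). We do not need their bounded support or their condition (c), although our hard instances satisfy both.

We call $(\kappa,\gamma,\bar r,\lambda,M,B,L)$ the *problem constants*.

## 5. Main Results

Let $\Delta_t=\omega_t-\omega^*(\theta_t)$ and $\epsilon_{\rm app}=\sup_\theta\|\phi^\top\omega^*(\theta)-V_\theta\|_{L^2(\nu_\theta)}$. Define
$$\mathcal E^{\rm c}_T=\frac1T\sum_{t<T}\mathbb E\|\Delta_t\|^2,\qquad\mathcal E^{\rm a}_T=\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2,\qquad\mathcal E_T=\mathcal E^{\rm c}_T+\mathcal E^{\rm a}_T.$$

The step sizes are $\beta=T^{-\zeta}$ and $\alpha=c\beta$, with fixed $\zeta\in(0,1)$ and $c>0$. Constants $C$, and the meaning of "large $T$", depend only on the problem constants, $\zeta$ and $c$. An *instance* consists of an MDP, features, a policy class and an initial point.

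**Theorem 5.1** (Lower bound). *For each $\kappa>0$ there are problem constants, depending only on $\kappa$, with the following property. Fix $\zeta$ and $c$, let $T$ be large, and let $\exp(-\beta^{-1/2})\le\epsilon\le1$. Then some instance satisfying Assumptions 4.1–4.3, with two actor parameters, two features and $\epsilon_{\rm app}\le\epsilon$, has*
$$\min\{\mathcal E_T^{\rm c},\mathcal E_T^{\rm a}\}\ge\frac1C\left[\frac1{\beta T}+\min\left\{1,\;T\Big(\frac{\beta^4}{\ell}\Big)^{p/5}+T\Big(\frac{\beta^2\epsilon^2}{\ell}\Big)^{p/3}\right\}\right].$$
*If $\zeta=1/2$, there is also such an instance with $\mathcal E_T^{\rm a}\ge\epsilon^2/C$.*

**Theorem 5.2** (Upper bound). *Let Assumptions 4.1–4.3 hold with $\kappa>3/2$, and let $\epsilon_{\rm app}\le\epsilon\le1$. There is $c_0>0$, depending only on the problem constants, such that for $\zeta=1/2$, $c\le c_0$ and large $T$,*
$$\mathcal E_T\le C(T^{-1/2}+\epsilon^2)+C\ell^{2\kappa+3}\big(T^{(3-2\kappa)/5}+T^{(2-\kappa)/3}\epsilon^{2(\kappa+1)/3}\big).$$
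*If moreover $\epsilon_{\rm app}=0$ and $\kappa>2$, then $\mathcal E_T\le CT^{-1/2}$.*

The errors are always bounded by a constant, which covers $\kappa\le3/2$. The two theorems therefore combine as follows.

**Corollary 5.3.** *Fix $\kappa>0$ and the problem constants of Theorem 5.1. Let $\zeta=1/2$, let $c$ be small enough, and let $e^{-T^{1/4}}\le\epsilon\le1$. Over instances with these constants and $\epsilon_{\rm app}\le\epsilon$,*
$$\sup\mathcal E_T=\tilde\Theta\Big(\min\big\{1,\;T^{-1/2}+\epsilon^2+T^{(3-2\kappa)/5}+T^{(2-\kappa)/3}\epsilon^{2(\kappa+1)/3}\big\}\Big).$$

We have $(2\kappa-3)/5\ge1/2$ exactly when $\kappa\ge11/4$. Below this value no choice of $\zeta$ restores the rate. For $\zeta>1/2$ the first term of Theorem 5.1 is polynomially larger than $T^{-1/2}$, and for $\zeta\le1/2$ the second is.

For $\kappa<2$ and $\zeta=1/2$ the failure is complete. However small a fixed $\epsilon>0$ is, the worst-case errors for large $T$ exceed a constant that does not depend on $\epsilon$.

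### 5.1. The Hard Instance

Take $\gamma=1/2$, actions $a\in[0,2\pi)$, $\theta=(x,y)$ and $\omega=(\omega',w)$. Each state has a *phase* $\varphi\in\{0,x,y,x+y\}$, and
$$\pi_\theta(a|s)=\frac{1+\frac12\cos(a-\varphi)}{2\pi},\qquad\text{so that}\qquad\mathbb E\,e^{\mathrm ia}=\tfrac14e^{\mathrm i\varphi}.$$
Let $k\le T/6$ be a positive integer, chosen in Appendix D.1. Put $w_0=\epsilon/4$, $q_0=6^{-p-1}$ and $q=q_0k^{-p}$. The initial state is $\mathsf A_+$, and the main states are:

| State | Feature | Phase | Reward | Successor |
|---|---|---|---|---|
| $o$ | $0$ | $0$ | $0$ | $\mathsf A_\pm$ w.p. $q_0/2$ each; side branch w.p. $q$; otherwise $o$ |
| $\mathsf A_\pm$ | $\pm e_1$ | $y$ | $\pm2^{-8}\cos a$ | $\mathsf B$ |
| $\mathsf B$ | $0$ | $x+y$ | $0$ | $\mathsf C_a$ |
| $\mathsf C_u$ | $0$ | $x+y$ | $0$ | $\mathsf D_{\sin(a-u)}$ |
| $\mathsf D_\chi$ | $\chi e_2$ | $0$ | $w_0\chi$ | $o$ |

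The side branch starts with $k$ *waiting states*, whose feature, phase and reward are zero. A fair sign $\varsigma$ is then drawn and stored in the state. All later states of the branch have feature $e_2$ and reward $\varsigma/2$.

Two consecutive *tests* follow. A test lasts $2k$ steps and has phase $x$. With a counter and a running sum in the state, it computes from its own actions the statistic
$$Z=\sum_{j<k}\big(e^{\mathrm ia_{k+j}}-e^{\mathrm ia_j}\big).$$
The test is passed if $|Z|\ge\Lambda:=4\sqrt{k\log(2T^p)}$. A failed test returns the chain to $o$. If both tests are passed, the chain crosses a *corridor* of $T$ states with phase $0$ and then returns to $o$.

**Proposition 5.4.** *This instance satisfies Assumptions 4.1–4.3 with constants depending only on $\kappa$. It has*
$$J(\theta)=2^{-10}\cos y,\qquad\omega^*(\theta)=(2^{-10}\cos y,w^*)\ \text{ with }0\le w^*\le w_0,\qquad\epsilon_{\rm app}\le w_0+2^{1-k/2}.$$
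*For a constant $\bar\nu\in[1/8,1]$, the actor's mean update under $\nu_\theta$ is*
$$\bar h(\theta,\omega)=\frac{\bar\nu w}{32}(1,1)-2^{-11}\sin y\,(0,1).\tag{2}$$
*If the actor's TD error uses $\hat s_{t+1}$, then $32$ is replaced by $64$. All claims remain true with $q=0$.*

### 5.2. Proof Sketch

**Step 1: Detecting a moving policy.** If the actor moves by $\beta H$ per step, then $k$ actions carry information of order $\beta^2H^2k^3$ about its motion. Detection therefore takes $k\approx(\beta H)^{-2/3}$ steps. Assumption 4.2 permits an excursion of this length with probability $k^{-p}$ per step. It places almost no restriction on what follows a detection, since fixed policies almost never trigger one.

**Step 2: Creating the motion.** Approximation error can sustain $H\approx\epsilon$. The excursion itself also shifts the critic by $\beta k$, which gives $H\approx\beta k$ and hence $k\approx\beta^{-4/5}$. The chain is trapped with probability about $T\beta^{4p/5}$. At $\beta=T^{-1/2}$, this equals $T^{-1/2}$ when $\kappa=11/4$.

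**Step 3: No MDP is worse.** We cut time into blocks slightly shorter than the current detection time. Within a block, the trajectory has likelihood ratio at most $2$ against a frozen policy, except with negligible probability. This comparison is multiplicative, so it preserves the small probabilities of slowly mixing states. We stop when a block starts in such a state, and we use the error bound up to that time to control the probability of stopping.

## 6. Conclusion

The guarantee of Chen & Zhao (2025) extends from uniform ergodicity to polynomial ergodicity of every order $\kappa\ge11/4$, and to no smaller order. The obstruction is a feedback from the environment through the critic to the actor. An exponentially small approximation error is enough to activate it. For exactly realizable critics we have proved that $\kappa>2$ suffices, and we leave their sharp threshold open.

# Supplementary Material

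## A. Notation

Write $z=(\theta,\omega)$, always with $\|\omega\|\le\bar\omega$, and let
$$f(O,z)=\delta(O,\omega)\phi(s),\qquad h(O,z)=\delta(O,\omega)\nabla\log\pi_\theta(a|s),\qquad\bar h(z)=\mathbb E_{\nu_\theta\otimes\pi_\theta\otimes P}\,h(O,z).$$
These functions are bounded by $C$, and so are $\Delta_t$ and $\nabla J$. In particular $\|z_{t+1}-z_t\|\le C\beta$.

The history up to $(s_t,\hat s_t,z_t)$ is $\mathcal F_t$. We let the algorithm run past $T$ when convenient. All stopping times are bounded, and $T$ is large throughout. Put $v(s)=\min\{m(s),1/\beta\}$.

"Azuma's inequality" means the following Hilbert-space form (Pinelis, 1994). A sum of $n$ martingale differences, each of norm at most $K$, has norm at least $u$ with probability at most $2\exp(-u^2/(2nK^2))$.

## B. Preliminary Lemmas

**Lemma B.1.** *Let $\kappa>3/2$. Let $g$ be a function of a transition with $|g|\le1$, and let $\bar g(\theta)$ be its stationary mean. Under the fixed policy $\pi_\theta$, put $D_n(s,\theta)=\mathbb E_s^\theta g(O_n)-\bar g(\theta)$. Then $\bar g$ is $C^2$, with first and second derivatives bounded by $C$. For $d=0,1,2$,*
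$$\|\nabla_\theta^dD_n(s,\theta)\|\le C\big((1+n)\log(2+n)\big)^{d/2}\min\{1,m(s)(1+n)^{-\kappa}\}.$$
*The same holds for the restart chain with $m\equiv1$ and exponent $2$, without Assumption 4.2.*

**Lemma B.2.** *Let $\kappa>3/2$. The first and second derivatives of $J$ and $\omega^*$ are bounded, and $\bar h$ is Lipschitz, with bounds depending only on the problem constants. Moreover,*
$$\|\bar h(z)-(1-\gamma)\nabla J(\theta)\|\le B\big(\|\omega-\omega^*(\theta)\|+\epsilon_{\rm app}\big).$$

## C. Markovian Noise

**Lemma C.1.** *Let $\kappa>3/2$. Let $g(O,z)$ be bounded by $1$ and $1$-Lipschitz in $z$, with stationary mean $\bar g(z)$ under $\pi_\theta$. For every stopping time $\sigma$,*
$$\Big|\mathbb E\sum_{t<\sigma}\big(g(O_t,z_t)-\bar g(z_t)\big)\Big|\le\frac C\beta+C\beta\,\mathbb E\sum_{t\le\sigma}v(s_t).$$
*For the restart chain this holds with $v\equiv1$, for every $\kappa>0$.*

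**Lemma C.2.** *Let $\kappa>0$ and let $t$ be a stopping time. Given $\mathcal F_t$, with probability at least $1-T^{-p}$,*
$$\Big\|\theta_{t+i}-\theta_t-\alpha\sum_{j<i}\bar h(z_{t+j})\Big\|\le C\beta\sqrt{i\ell}\qquad\text{for all }i\le\beta^{-2}.$$

For the next lemma, set $H_*=\beta^{1/2}$ if $\epsilon_{\rm app}=0$, and $H_*=\beta^{1/5}$ otherwise. Define
$$H_t=\|\Delta_t\|+\|\bar h(z_t)\|+H_*,\qquad k(t)=\big\lfloor\ell^{-2}(\beta H_t)^{-2/3}\big\rfloor.$$
In both cases,
$$C^{-1}\ell^{-2}\beta^{-2/3}\le k(t)\le\ell^{-2}\beta^{-1}.\tag{3}$$

**Lemma C.3.** *Let $\kappa>3/2$, let $t$ be a stopping time, and let $k=k(t)$.*

*(i) Given $\mathcal F_t$, with probability at least $1-2T^{-p}$, we have $|H_{t+i}/H_t-1|\le\ell^{-1/3}$ for all $i\le3k$.*

*(ii) For $\mathcal F_t$-measurable $i\in[k,3k]$ and $K\in(0,T^\kappa]$,*
$$\mathbb E[\min\{m(s_{t+i}),K\}\mid\mathcal F_t]\le2M+1+2Km(s_t)k^{-\kappa}.$$

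## D. Proof of Main Theorems

### D.1. The lower bound

Use the instance of Section 5.1, with $\theta_0=(0,\pi/2)$ and $\omega_0=(1,w_0)$. For a constant $C_1\ge1$ fixed in Step 3, let $k$ be the least positive integer with
$$\varrho:=\beta k(w_0+\beta k)\ge C_1\sqrt{\ell/k}.$$
Then
$$k\asymp\min\big\{(\ell/\beta^4)^{1/5},\ (\ell/(\beta\epsilon)^2)^{1/3}\big\}.\tag{4}$$
Uniformly in $\epsilon$, we have $\beta k\to0$, $k=o(T)$ and $k\ge\beta^{-2/3}$. By minimality of $k$, also $\varrho\to0$. Proposition 5.4 now gives $\epsilon_{\rm app}\le\epsilon$.

Each critic update moves one coordinate part of the way toward a point of $[-1,1]$. Hence the projection is never active.

**Step 1: The transient.** Initially $\|\Delta_0\|\ge1/2$ and $\|\nabla J(\theta_0)\|=2^{-10}$. The coordinates $\omega'$ and $y$ move by at most $C\beta$ per step. Both errors therefore stay above a constant for $1/(C\beta)$ steps, which gives the term $1/(\beta T)$.

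**Step 2: Entering the side branch.** Before its first entry, the critic's chain visits $o$ at least once in every five steps. Also $w_t=w_0$ during this period, because the TD error at $\mathsf D_\chi$ vanishes. With probability at least
$$\tfrac12\big(1-(1-q)^{\lfloor T/20\rfloor}\big)\ge C^{-1}\min\{1,Tk^{-p}\},\tag{5}$$
the first entry occurs by time $T/4$ and draws $\varsigma=+1$. Condition on this event, and let $t$ be the time at which the first test starts.

While the chain remains in the branch,
$$w_{t+j}=1-(1-w_0)(1-\beta/2)^j.\tag{6}$$
For $j\le4k$ this lies between $w_0+\beta j/4$ and $w_0+\beta j$.

**Step 3: Passing the tests.** Consider a test starting at $t'\in\{t,t+2k\}$. Apply Lemma C.2 at $t'$, together with (2) and (6). The error term is $C\beta\sqrt{k\ell}=C\beta k\sqrt{\ell/k}=o(\varrho)$. Thus, except with probability $T^{-p}$,
$$x_{t'+k+j}-x_{t'+j}\ge c_1\varrho\quad(j<k),\qquad|x_{t'+j}-x_{t'}|\le C\varrho=o(1)\quad(j\le2k).$$
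Here $c_1>0$ does not depend on $C_1$.

The statistic $Z$ is a sum of $2k$ martingale differences of modulus at most $2$, plus
$$\frac14\sum_{j<k}\big(e^{\mathrm ix_{t'+k+j}}-e^{\mathrm ix_{t'+j}}\big).$$
Multiply this sum by $e^{-\mathrm ix_{t'}}$ and take the imaginary part. The sine has slope at least $1/2$ near zero, so the sum has modulus at least $c_1k\varrho/8\ge c_1C_1\sqrt{k\ell}/8$. Choose $C_1$ so that this is at least $2\Lambda$.

By Azuma's inequality, the martingale part has modulus below $\Lambda$ except with probability $T^{-p}$. Both tests are therefore passed with conditional probability at least $1-4T^{-p}$.

**Step 4: Failure in the corridor.** The chain now stays in the branch beyond time $T$. By (6), $w_n\ge1/2$ for $T/2\le n\le T$. Since $w^*\le1/4$, we have $\|\Delta_n\|\ge1/4$ there.

On the same interval, the $y$-component of $\bar h$ is at least $2^{-11}$ in either version of the algorithm. Divide the interval into windows of length $\lceil2^{14}/\alpha\rceil=o(T)$, discarding any remainder. By Lemma C.2 and a union bound, with conditional probability at least $1-T^{-\kappa}$, the coordinate $y$ gains at least $8-o(1)>2\pi$ in every window.

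In each window, $y$ then crosses an interval of length $2\pi/3$ on which $|\sin y|\ge1/2$. This takes at least $1/(C\beta)$ steps. So $\|\nabla J\|\ge2^{-11}$ for a constant fraction of all steps. With (4) and (5), this proves the first claim.

**Step 5: The approximation floor.** Let $\zeta=1/2$ and set $q=0$, so that $w_t\equiv w_0$. Expand $\frac12\sin2y_t$ to second order, telescope, and apply Lemma C.1 to the restart chain. This gives
$$\frac1T\sum_{t<T}\mathbb E[\cos(2y_t)\,\bar h_y(z_t)]\le CT^{-1/2}.$$
By (2) and $\cos2y=1-2\sin^2y$, the integrand is at least $\epsilon/C-C|\sin y_t|$.

If $\epsilon\ge C'T^{-1/2}$ for a large constant $C'$, the average of $\mathbb E|\sin y_t|$ is at least $\epsilon/C$. Jensen's inequality then gives $\mathcal E_T^{\rm a}\ge\epsilon^2/C$. For smaller $\epsilon$, Step 1 already gives this. $\square$

### D.2. The upper bound

Here $\beta=T^{-1/2}$.

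**Step 1: The errors up to a stopping time.** For a stopping time $\sigma\le2T$, put
$$X=\mathbb E\sum_{t<\sigma}\|\Delta_t\|^2,\qquad Y=\mathbb E\sum_{t<\sigma}\|\bar h(z_t)\|^2,\qquad R=\sqrt T+\beta\,\mathbb E\sum_{t\le\sigma}v(s_t).$$
Non-expansiveness of the projection and Lemma B.2 give
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\beta\langle\Delta_t,f(O_t,z_t)\rangle-2\alpha\langle\Delta_t,\nabla\omega^*(\theta_t)h(\hat O_t,z_t)\rangle+C\beta^2,$$
$$J(\theta_{t+1})\ge J(\theta_t)+\alpha\langle\nabla J(\theta_t),h(\hat O_t,z_t)\rangle-C\beta^2.$$
The three inner products are bounded and Lipschitz in $z_t$. Sum over $t<\sigma$, and use Lemma C.1 to replace them by their stationary means. The mean of $f$ is $-A_{\theta_t}\Delta_t$. With $L_*$ the bound on $\|\nabla\omega^*\|$, we obtain
$$\lambda X\le cL_*\sqrt{XY}+CR,\qquad\mathbb E\sum_{t<\sigma}\langle\nabla J(\theta_t),\bar h(z_t)\rangle\le CR.$$

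The first inequality implies $X\le(cL_*/\lambda)^2Y+CR$. For the second, use
$$2(1-\gamma)\langle\nabla J,\bar h\rangle\ge\|\bar h\|^2-\|\bar h-(1-\gamma)\nabla J\|^2.$$
Lemma B.2 then gives $Y\le2B^2X+CT\epsilon^2+CR$. For $c\le c_0:=\lambda/(2BL_*)$ these inequalities close. Using Lemma B.2 once more for the gradient,
$$X+Y+\mathbb E\sum_{t<\sigma}\|\nabla J(\theta_t)\|^2\le C(T\epsilon^2+R).\tag{7}$$

**Step 2: Adaptive blocks.** Set $t_0=0$ and
$$k_j=k(t_j),\qquad t_{j+1}=t_j+k_j,\qquad m_j=m(s_{t_j}),\qquad K_j=k_j^\kappa/\ell.$$
By (3) and $\kappa>3/2$, we have $1/\beta\le K_j\le T^\kappa/2$.

Call block $j$ *regular* if $|H_t/H_{t_j}-1|\le\ell^{-1/3}$ for all $t\in[t_j,t_{j+1}]$. Across a regular block, $k_j$ and $K_j$ change by a factor in $[1/2,2]$.

Let $N$ be the first $j$ such that $t_j\ge T$, or $m_j>K_j$, or block $j-1$ is irregular. Then $\sigma=t_N\le2T$ is a stopping time. Lemma C.3(ii) gives
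$$\mathbb E[\min\{m_{j+1},2K_j\}\mid\mathcal F_{t_j}]\le2M+1+4m_j/\ell.\tag{8}$$

Let $W_j$ be either $k_j$ or $1/K_j$. On $\{j+1<N\}$ we have $W_{j+1}\le2W_j$ and $m_{j+1}\le2K_j$. Therefore
$$\mathbb E\sum_{j<N}W_jm_j\le MW_0+2\,\mathbb E\sum_{j<N}W_j(2M+1+4m_j/\ell).$$
The left side is finite, since $m_j\le K_j$ for $j<N$. Absorbing the last term gives
$$\mathbb E\sum_{j<N}W_jm_j\le CW_0+C\,\mathbb E\sum_{j<N}W_j.\tag{9}$$

**Step 3: The noise term.** The times $t\le t_1$ contribute at most $k_0+1\le\sqrt T$ to $R$. Every other time $t\le\sigma$ lies in some $(t_{j+1},t_{j+2}]$ with $j+1<N$, and then $t-t_j\in[k_j,3k_j]$.

Apply Lemma C.3(ii) with $K=1/\beta\le k_j^\kappa$, and then (9) with $W_j=k_j$:
$$\mathbb E\sum_{j<N}\sum_{i=k_j}^{3k_j}v(s_{t_j+i})\le C\,\mathbb E\sum_{j<N}k_jm_j\le CT.$$
Hence $R\le C\sqrt T$. The right side of (7) is at most $CT\mathcal D$, where $\mathcal D=\beta+\epsilon^2$.

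**Step 4: The probability of stopping early.** We have $\mathbb P(m_0>K_0)\le M\beta$. By Lemma C.3(i), some block $j<N$ is irregular with probability at most $2T^{1-p}\le\beta$.

If block $j$ is regular and $m_{j+1}>K_{j+1}$, then $\min\{m_{j+1},2K_j\}\ge K_j/2$. Markov's inequality, (8), and (9) with $W_j=1/K_j$ give
$$\mathbb P(\sigma<T)\le C\beta+C\,\mathbb E\sum_{j<N}K_j^{-1}.$$
The last block contributes at most $\beta$ to the sum. Every earlier block is regular, so
$$K_j^{-1}=\ell\,k_j\,k_j^{-p}\le C\ell^{2p+1}\sum_{t_j\le t<t_{j+1}}(\beta H_t)^{2p/3}.$$

We bound the sum of $(H_t-H_*)^{2p/3}$ by (7), using boundedness if $p>3$ and Hölder's inequality if $p\le3$. The result is
$$\mathbb P(\sigma<T)\le C\beta+C\ell^{2p+1}T\Big((\beta H_*)^{2p/3}+\beta^{2p/3}\mathcal D^{\min\{1,p/3\}}\Big).\tag{10}$$

**Step 5: Conclusion.** The errors are bounded, so $\mathcal E_T\le C\mathcal D+C\,\mathbb P(\sigma<T)$. In (10),
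$$T(\beta H_*)^{2p/3}\le T\beta^{4p/5}=T^{(3-2\kappa)/5}.$$
If $p>3$, then $\ell^{2p+1}T\beta^{2p/3}\to0$, so the last term of (10) is at most $C\mathcal D$. If $p\le3$, then
$$T\beta^{2p/3}\mathcal D^{p/3}\le T\beta^p+T(\beta\epsilon)^{2p/3}\le T^{(3-2\kappa)/5}+T^{(2-\kappa)/3}\epsilon^{2p/3}.$$
This proves the first claim.

If $\epsilon_{\rm app}=0$, take $\epsilon=0$ and recall that $H_*=\beta^{1/2}$. For $p>3$ we have $\ell^{2p+1}T\beta^p\le\beta$, which proves the second claim. $\square$

## E. Proof of Proposition 5.4

Fix $\theta$. The actions within a test are i.i.d., so $Z$ has mean zero. By rotation, the law of $|Z|$ does not depend on $x$. A test is therefore passed with a probability $\varpi$ that does not depend on $\theta$, and Azuma's inequality gives $\varpi\le T^{-p}$.

**Ergodicity.** We use the classical Banach-algebra argument of renewal theory. Let $\tau^+$ be the return time to $o$, and let $Q_t=\mathbb P_o(\tau^+>t)$. Then
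$$\sum_{t\ge1}(1+t)^\kappa Q_t\le\mathbb E_o[(\tau^+)^p;\tau^+>1]\le q_05^p+q(6k)^p+q\varpi(2T)^p\le\tfrac12.$$

The norm $\|a\|=\sum_t(1+t)^\kappa|a_t|$ is submultiplicative under convolution. Since $Q_0=1$, the Neumann series gives $Q$ a convolution inverse of norm at most $2$.

Put $u_t=P_\theta^t(o,o)$. Decomposing at the last visit to $o$ gives $\sum_{i\le t}u_{t-i}Q_i=1$. So $u_t$ is the $t$-th partial sum of the inverse, whose total sum is $1/\mathbb E_o\tau^+=\mu_\theta(o)\ge2/3$. Hence $|u_t-\mu_\theta(o)|\le2(1+t)^{-\kappa}$.

Both $P_\theta^t(o,\cdot)$ and $\mu_\theta$ are combinations of the measures $\mathbb P_o(s_i\in\cdot,\tau^+>i)$. The coefficients are $u_{t-i}\mathbf 1\{i\le t\}$ and $\mu_\theta(o)$, respectively. Using $1+t\le(1+i)(1+t-i)$,
$$2d_{TV}(P_\theta^t(o,\cdot),\mu_\theta)\le\sum_{i\le t}\frac{2Q_i}{(1+t-i)^\kappa}+\sum_{i>t}Q_i\le\frac3{(1+t)^\kappa}.$$
Conditioning on the hitting time $\tau$ of $o$ gives, for every $s$,
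$$d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le2\,\mathbb E_s(1+\tau)^\kappa\,(1+t)^{-\kappa}.$$

We may therefore choose $m$ as follows, independently of $\theta$.

- On the main states, $m=C_\kappa$.
- On the waiting states and the first test, $m=C_\kappa k^\kappa$. From any such state, reaching the corridor requires passing a fresh second test. These states have stationary mass at most $3kq$.
- On the second test and the corridor, $m=C_\kappa T^\kappa$. These states have stationary mass at most $2Tq\varpi$.

Thus $\eta(m)$ and $\mu_\theta(m)$ are bounded in terms of $\kappa$ alone.

**The other assumptions.** We can take $\bar r=1$, $B=2$ and $L=4$. Stationarity and Cauchy–Schwarz give $u^\top A_\theta u\ge\frac12\mu_\theta((u^\top\phi)^2)$. The $\mathsf A$ states and the $\mathsf D$ states each have total mass $q_0\mu_\theta(o)$. The action density is at least $1/(4\pi)$, so $\mathbb E\chi^2\ge1/4$. Hence $\lambda=q_0/12$ works.

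**Values.** The signs $\pm$ and $\varsigma$ are fair, and $\mathbb E\sin(a-u)=0$ for i.i.d. $a,u$. So $V_\theta$ vanishes at $o$, at $\mathsf B$ and at the waiting states. It follows that
$$V_\theta(\mathsf A_\pm)=\pm2^{-10}\cos y,\qquad V_\theta(\mathsf D_\chi)=w_0\chi,\qquad|V_\theta(\mathsf C_u)|\le w_0.$$

The matrix $A_\theta$ is diagonal. The side branch adds a nonnegative amount to its second entry, and by the symmetry of $\varsigma$ it adds nothing to $b_\theta$. This gives the stated $\omega^*$.

The approximation error is at most $w_0$ on the main and waiting states. It is at most $2$ on the others, which have $\nu_\theta$-mass at most $2^{-k}$. This bounds $\epsilon_{\rm app}$.

**The mean update.** A state contributes to $\bar h$ only if its TD error depends on the action. There are three cases.

- At $\mathsf A_\pm$ the conditional mean is $\mp2^{-10}\sin y\,(0,1)$, and $\nu_\theta(\mathsf A_+)-\nu_\theta(\mathsf A_-)=1/2$.
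- At $\mathsf C_u$ the conditional mean is $\frac{\gamma w}4\cos(x+y-u)\,(1,1)$. Its average over $u$ is $\frac w{32}(1,1)$. The total mass $\bar\nu$ of these states does not depend on $\theta$, and is at least $(1-\gamma)\gamma^2=1/8$.
- At the last state of a test, the TD error depends on the action only through the verdict. Reflecting all $2k$ actions by $a\mapsto2x-a$ preserves their law and the verdict, and negates the score. The contribution is zero.

This proves (2). If the TD error uses $\hat s_{t+1}$, the successor term is multiplied by $\gamma$ and a term independent of the action is added. This changes $32$ to $64$. Nothing above requires $q>0$. $\square$

## F. Proof of Preliminary Lemmas

**Proof of Lemma B.1.** The bound for $d=0$ follows from Assumption 4.2. We proceed by induction on $d$. Let $\partial$ be the derivative along a unit vector, and put $u_n(s)=\mathbb E_s^\theta g(O_n)$. Define
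$$W_j^{(0)}=1,\qquad W_j^{(1)}=\sum_{t<j}\partial\log\pi_\theta(a_t|s_t),\qquad W_j^{(2)}=\big(W_j^{(1)}\big)^2+\sum_{t<j}\partial^2\log\pi_\theta(a_t|s_t).$$
These are the derivatives of the path density, divided by that density. Assumption 4.3 justifies differentiation under the integral. So $W^{(1)}_j$ and $W^{(2)}_j$ have mean zero, and $W^{(1)}$ is a martingale with bounded increments. In particular,
$$|\partial^du_n|\le\mathbb E|W^{(d)}_{n+1}|\le C(1+n)^{d/2}.\tag{11}$$

Let $l\ge1$, $2l\le n\le6l$ and $j=n-l$. Differentiating $u_n(s)=\mathbb E_s^\theta u_l(s_j)$ gives
$$\partial^du_n(s)=\sum_{i=0}^d\binom di\,\mathbb E_s^\theta\big[W_j^{(i)}\,\partial^{d-i}u_l(s_j)\big].$$
By (11), the term $i=0$ is within $Cm(s)l^{d/2-\kappa}$ of $\mu_\theta(\partial^du_l)$.

In the terms $i\ge1$ we may replace $u_l$ by $D_l$, because $W_j^{(i)}$ is centered. By Azuma's inequality, $|W_j^{(i)}|\le C(l\log2l)^{i/2}$ except with probability $l^{-\kappa-2}$, and always $|W_j^{(i)}|\le Cl^2$. Assumption 4.2 also gives
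$$\mathbb E_s^\theta\min\{1,m(s_j)l^{-\kappa}\}\le(M+m(s))\,l^{-\kappa}.$$
With the induction hypothesis, we obtain
$$|\partial^du_n(s)-\mu_\theta(\partial^du_l)|\le Cm(s)\,l^{-\kappa}(l\log2l)^{d/2}.$$

The centering does not depend on $n$. Taking $l=\lfloor n/2\rfloor$, we get for $2\le n\le n'\le2n$ that
$$|\partial^du_n(s)-\partial^du_{n'}(s)|\le Cm(s)\,n^{-\kappa}(n\log2n)^{d/2}.$$
Since $\kappa>d/2$, these bounds are summable over dyadic scales. The derivatives thus converge uniformly in $\theta$ and in the direction. Hence $\bar g$ is $C^d$, and $\partial^dD_n$ obeys the last bound with a larger constant.

Integrating the case $n=2$ against $\eta$ shows that $|\partial^d\bar g|\le C$. Combining this with (11) gives the minimum in the statement.

The argument applies unchanged to the restart chain, since $\gamma^t\le C(1+t)^{-2}$. $\square$

**Proof of Lemma B.2.** Apply Lemma B.1 to $u^\top A_\theta u'$ and $u^\top b_\theta$, for unit vectors $u,u'$. Since $\|A_\theta^{-1}\|\le1/\lambda$, the claim for $\omega^*$ follows. Apply the restart version to $r$ and to $u^\top h(\cdot,z)$. As $h$ is Lipschitz in $z$, this gives the claims for $J$ and $\bar h$.

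The score has conditional mean zero, so (1) yields
$$\bar h(z)-(1-\gamma)\nabla J(\theta)=\gamma\,\mathbb E\big[(\phi(s')^\top\omega-V_\theta(s'))\nabla\log\pi_\theta(a|s)\big].$$
Here $s'\sim\nu_\theta P_\theta$, and $\gamma\nu_\theta P_\theta\le\nu_\theta$. The last claim follows. $\square$

## G. Proof of Markovian Noise

**Proof of Lemma C.1.** Define $D_n(s,z)$ from $g(\cdot,z)$ and $\pi_\theta$ as in Lemma B.1. Let $n_0=\lceil\beta^{-1/\kappa}\rceil$ and $G=\sum_{n<n_0}D_n$. Then
$$D_0=G-P_\theta G+D_{n_0},\qquad|G|\le C/\beta,\qquad|D_{n_0}(s,z)|\le C\beta v(s).$$

Apply Lemma B.1 with $d=0$ to changes of $g(\cdot,z)$, and with $d=1$ to changes of the policy. Since $\kappa>3/2$, the function $G(s,\cdot)$ has Lipschitz constant at most
$$C\min\big\{m(s),\,n_0^{3/2}\sqrt{\log n_0}\big\}\le Cv(s).$$

Conditioning on $\mathcal F_t$, the expectation in the lemma equals
$$\mathbb E\sum_{t<\sigma}\big[G(s_t,z_t)-G(s_{t+1},z_t)+D_{n_0}(s_t,z_t)\big].$$
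Replace $G(s_{t+1},z_t)$ by $G(s_{t+1},z_{t+1})$, at a cost of $C\beta v(s_{t+1})$, and telescope. For the restart chain, use the exponent $2$. $\square$

**Proof of Lemma C.2.** For the restart chain, let
$$\hat G(s,z)=\sum_{n\ge0}\big(\mathbb E_s^\theta h(\hat O_n,z)-\bar h(z)\big).$$
By Lemma B.1, tested against unit vectors, $\hat G$ is bounded and Lipschitz in $z$. The vectors
$$\xi_n=h(\hat O_n,z_n)-\bar h(z_n)+\hat G(\hat s_{n+1},z_n)-\hat G(\hat s_n,z_n)$$
are bounded martingale differences. Over $i$ steps, the sums of $\xi_n$ and of $h-\bar h$ differ by at most $C(1+\beta i)$. This is at most $C\sqrt i$ for $1\le i\le\beta^{-2}$. Azuma's inequality and a union bound over $i\le T^2$ finish the proof.

This argument, like that of Lemma C.1, applies to either version of the actor's TD error. $\square$

**Proof of Lemma C.3.**

**Step 1: Slow variation of $H$.** By Lemma B.2, $H_t$ is a Lipschitz function of $z_t$. If $H_*=\beta^{1/5}$, then $\beta k\le\ell^{-2}H_*$, and (i) holds surely.

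Now let $\epsilon_{\rm app}=0$. The policy densities are positive, so the laws $\nu_\theta$ are equivalent and dominate the law of every $s_n$. By continuity in $\theta$, almost surely $V_\theta(s_n)=\phi(s_n)^\top\omega^*(\theta)$ for all $n$ and $\theta$. By the Bellman equation, $\xi_n=\delta(O_n,\omega^*(\theta_n))\phi(s_n)$ is then a bounded martingale difference.

The projection is active only if $\|\Delta_n\|\ge\bar r/(2\lambda)$, and it moves the iterate by at most $C\beta$. Hence
$$\|\omega_{n+1}-\omega_n-\beta\xi_n\|\le C\beta\|\Delta_n\|.$$
By Azuma's inequality and Lemma C.2, except with probability $2T^{-p}$,
$$\max_{i\le3k}|H_{t+i}-H_t|\le C\beta k\max_{i\le3k}H_{t+i}+C\beta\sqrt{k\ell}.$$
By (3), $\beta k\le\ell^{-2}$ and $\beta\sqrt{k\ell}\le\ell^{-1/2}H_*$. This proves (i).

**Step 2: The likelihood ratio.** Let $\rho_j=\|\theta_{t+j}-\theta_t\|$. In both cases of Step 1, the conclusions of (i) and of Lemma C.2 hold together except with probability $2T^{-p}$. On that event,
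$$\sum_{j<3k}\rho_j^2\le C(\beta^2H_t^2k^3+\beta^2k^2\ell)\le C\ell^{-3}.\tag{12}$$

Define
$$\psi_j=\log\frac{\pi_{\theta_{t+j}}(a_{t+j}|s_{t+j})}{\pi_{\theta_t}(a_{t+j}|s_{t+j})},\qquad\mathcal L=\sum_{j<i}\psi_j.$$
Given $\mathcal F_{t+j}$, we have $|\psi_j|\le B\rho_j$ and $\mathbb Ee^{-\psi_j}=1$. Hoeffding's lemma gives first $\mathbb E\psi_j\le B^2\rho_j^2/2$, and then $\mathbb Ee^{u\psi_j}\le e^{u^2B^2\rho_j^2}$ for $u\ge1$.

Thus $\exp(u\mathcal L-u^2B^2\sum_{j<i}\rho_j^2)$ has conditional mean at most one. Taking $u=\ell^{3/2}$ and using (12),
$$\mathbb P(\mathcal L>\log2\mid\mathcal F_t)\le2T^{-p}+C\,2^{-\ell^{3/2}}\le3T^{-p}.$$

**Step 3: Change of measure.** Let $F=\min\{m,K\}$. Conditioning backward one step at a time gives
$$\mathbb E[e^{-\mathcal L}F(s_{t+i})\mid\mathcal F_t]=P^i_{\theta_t}F(s_t)\le M+Km(s_t)k^{-\kappa},$$
where the inequality is Assumption 4.2. On $\{\mathcal L\le\log2\}$ we have $F\le2e^{-\mathcal L}F$. The complement contributes at most $3KT^{-p}\le1$. This proves (ii). $\square$
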